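# Constant-Coefficient Elliptic PDEs Are Diverse for In-Context Learning Exactly When the Domain Has No Center of Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear transformer pre-trained to solve linear systems in context generalizes to new systems if its training tasks have a trivial centralizer. For elliptic PDEs, this diversity condition has been verified through spatially varying coefficients, and constant coefficients are the standard example of its failure. We ask whether the boundary alone can make constant-coefficient tasks diverse. For anisotropic reaction–diffusion equations on a bounded Lipschitz domain of dimension at least two, we prove that the centralizer is trivial if and only if the domain is not centrally symmetric. For pure diffusion on a convex domain, the centralizer is infinite dimensional on ellipsoids, two dimensional on all other centrally symmetric domains, and trivial otherwise. In particular, three constant-coefficient equations on a triangle are diverse. We deduce that, on a domain without a center, a norm-constrained transformer that fits constant-coefficient equations solves all uniformly elliptic equations with bounded measurable coefficients as the discretization is refined.

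## 1 Introduction

Transformers pre-trained on many differential equations can solve a new equation from a few source–solution pairs, with no change to their weights (Yang et al. [2023]). The value of this **in-context learning (ICL)** depends on how far it extends beyond the equations seen in pre-training. For one linear attention layer and discretized elliptic PDEs, Anonymous [2024] found an algebraic criterion. If only scalars commute with all the ratios $A_1A_2^{-1}$ of training matrices, then the training distribution is **diverse**, and the trained model generalizes to every downstream task distribution.

The same work observes that the operators $-a\Delta+V$ with scalar constants $a,V$ share an eigenbasis and so fail the criterion. On a torus, the failure persists when $a$ is a constant matrix. This suggests that a model must see spatial variation in order to handle it. On a bounded domain, however, anisotropic constant-coefficient operators need not commute, because of the boundary condition.

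The goal of this paper is to determine when the boundary alone supplies task diversity. For reaction–diffusion tasks, the only obstruction is a center of symmetry.

### 1.1 Main contributions

- We compute the centralizer of constant-coefficient reaction–diffusion tasks on every bounded Lipschitz domain; see Theorem 1.
- We compute the centralizer of constant-coefficient diffusion tasks on every bounded convex domain, with no smoothness assumption. This gives a characterization of ellipsoids; see Theorem 2.
- We prove an out-of-domain (OOD) bound from constant to variable coefficients that is uniform over downstream tasks, and show that it fails on every centrally symmetric domain; see Theorem 3.

### 1.2 Related work

**Task diversity in ICL.** For scalar linear regression, trained linear attention is robust to task shifts under mild assumptions (Zhang et al. [2023]); see Kwon et al. [2026] for tasks lying near subspaces. The centralizer criterion for linear systems is from Anonymous [2024] and Cole et al. [2024]. The closest subsequent work is Cole et al. [2026], which verifies it with high probability for discretized Schrödinger operators with random, spatially varying potentials. Those results give sufficient conditions on a given mesh. We use no spatial variation and determine the whole centralizer in the continuum.

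**Operators commuting with boundary value problems.** Arendt [2002] showed that order isomorphisms intertwining heat semigroups come from congruences of the domains. We assume no positivity. On ellipsoids, polynomial invariant subspaces are classical, and we use the dimension count found in Khavinson and Shapiro [1992]. For the related Poincaré operator of rotating fluids, Colin de Verdière and Vidal [2023] explain such subspaces through a commuting Legendre operator, and remark that this particular operator is symmetric only on ellipsoids. In the scalar setting, Theorem 2 classifies all bounded commuting operators on all convex domains. To our knowledge, neither this classification nor Theorem 1 was known.

**Borrowed tools.** Our use of differentiation and its adjoint along a ladder of weights is modeled on Hahn [1935] and Infeld and Hull [1951]. The final geometric steps use a moment argument of Agranovsky [2021] and a theorem of Hammer [1954]. We include their proofs in Lemma 4.

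## 2 Problem set-up

### 2.1 Constant-coefficient tasks

Let $\Omega\subset\mathbb R^{d_0}$ be a bounded connected Lipschitz domain with $d_0\ge2$. We consider

$$\mathcal L_{a,V}u:=-\nabla\cdot(a\nabla u)+Vu=f,\qquad u\in H_0^1(\Omega),$$

with solution operator $G=G_{a,V}$ on $L^2(\Omega)$. For $\kappa>0$, let $\mathcal T_\kappa$ be the set of bounded measurable pairs $(a,V)$ with $a(x)$ symmetric, $a(x)\succeq\kappa I$ and $V(x)\ge0$.

**Assumption 1.** *The pre-training distribution $p$ is supported on a compact set of constant pairs $(a,V)$ with $a\succ0$ and $V\ge0$.*

We say that $p$ is of **reaction–diffusion type** if its support spans $\mathrm{Sym}_{d_0}\times\mathbb R$, and of **diffusion type** if its support spans $\mathrm{Sym}_{d_0}\times\{0\}$. The support may be finite.

**Definition 1.** *The **centralizer** $\mathcal C(p)$ is the algebra of bounded operators on $H_0^1(\Omega)$ that commute with $\mathcal L_1^{-1}\mathcal L_2$ for all tasks $\mathcal L_1,\mathcal L_2$ in the support of $p$. We call $p$ **diverse** if $\mathcal C(p)$ consists of scalars.*

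Up to transposition, this is the continuum form of the condition in Anonymous [2024, Theorem 4(2)]. The domain is **centrally symmetric** if $\Omega=2z-\Omega$ for some $z$. In that case we write $Ju(x)=u(2z-x)$.

### 2.2 Linear transformers and their risk

Fix Galerkin spaces $\mathcal X_d\subset H_0^1(\Omega)$ of dimensions $d\to\infty$, such that $\mathrm{dist}_{H^1}(u,\mathcal X_d)\to0$ for every $u\in H_0^1(\Omega)$. Using $L^2$-orthonormal bases, we identify $d\times d$ matrices with operators on $\mathcal X_d$, extended by zero on its orthogonal complement in $L^2(\Omega)$. We write $G^d$ for the inverse of the Galerkin matrix of $\mathcal L_{a,V}$.

Sources are centered Gaussian with a bounded injective covariance $\Sigma_f$. We assume that $\Sigma_f$ has finite trace or that $d_0\le3$; the second case allows white noise. Their projections $\mathbf y_i$ onto $\mathcal X_d$ have covariance $\Sigma$. On a prompt of length $m$ and a query $\mathbf y$, the transformer $\theta=(P,Q)$ outputs

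$$P\Big(\frac1m\sum_{i=1}^m(G^d\mathbf y_i)\mathbf y_i^T\Big)Q\mathbf y.$$

Put $R=\Sigma Q$ and $\|K\|_*=\|K\Sigma_f^{1/2}\|_{\mathrm{HS}}$. By Anonymous [2024, Lemma 5], the mean squared error in predicting $G^d\mathbf y$ is

$$\mathcal R_m^{a,V}(\theta)=\|PG^dR-G^d\|_*^2+\frac1m\Big(\|PG^dR\|_*^2+\mathrm{Tr}(R\Sigma R^T\Sigma^{-1})\|PG^d\|_*^2\Big).\tag{1}$$

The pre-training risk at prompt length $n\le\infty$ is $\mathcal R_n=\mathbb E_p\mathcal R_n^{a,V}$.

## 3 Theoretical results

### 3.1 Diversity of reaction–diffusion tasks

A point reflection preserves every constant pair $(a,V)$. Our first result shows that it accounts for the entire centralizer.

**Theorem 1.** *Let $p$ be of reaction–diffusion type. Then $\mathcal C(p)=\mathrm{span}\{I,J\}$ if $\Omega$ is centrally symmetric, and $\mathcal C(p)=\mathrm{span}\{I\}$ otherwise.*

The domain may have corners and holes. Its other symmetries, such as mirror reflections, do not affect diversity.

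### 3.2 Diversity of diffusion tasks

The proof of Theorem 1 uses the $L^2$ inner product, which the reaction term provides. Without that term, one more class of domains is exceptional. Let $\mathcal P_k$ denote the polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$.

**Theorem 2.** *Let $\Omega$ be convex and let $p$ be of diffusion type.*

1. *If $\Omega$ is not centrally symmetric, then $\mathcal C(p)=\mathrm{span}\{I\}$.*
2. *If $\Omega$ is centrally symmetric and is not an ellipsoid, then $\mathcal C(p)=\mathrm{span}\{I,J\}$.*
3. *Let $\Omega=\{b>0\}$ be an ellipsoid, with $b$ quadratic. Then $\mathcal C(p)\cong\ell^\infty$ consists of the bounded operators that act by a scalar on each space $\mathcal E_k=b\mathcal P_k\ominus b\mathcal P_{k-1}$, the complement being taken in the Dirichlet inner product.*

The proof first shows that an element of $\mathcal C(p)$ is described by a scalar sequence $(\mu_k)$, through its action on the orthogonal polynomials of $\Omega$. If $\mu_{k+2}\ne\mu_k$ for even one $k\ge1$, then squared chord lengths are quadratic and $\Omega$ is an ellipsoid. If the sequence alternates, then $\Omega$ has a center.

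### 3.3 OOD-generalization from constant to variable coefficients

Fix $M\ge1$ and set

$$\Theta_d=\{\theta:\|P\|_{\mathrm{op}},\|\Sigma Q\|_{\mathrm{op}}\le M\},\qquad\Theta_d'=\{\theta\in\Theta_d:\|P^{-1}\|_{\mathrm{op}}\le M\}.$$

For white noise, $\Theta_d$ is the constraint set of Anonymous [2024].

**Theorem 3.** *Let $\kappa>0$.*

1. *Suppose $\Omega$ is not centrally symmetric. Assume either that (a) the support of $p$ has nonempty interior in $\mathrm{Sym}_{d_0}\times\mathbb R$ and $\theta\in\Theta_d$, or that (b) $p$ is diverse and $\theta\in\Theta_d'$. Then*
$$\sup_{(a,V)\in\mathcal T_\kappa}\mathcal R_m^{a,V}(\theta)\le\omega\Big(\mathcal R_n(\theta)+\frac1d\Big)+\frac{C\,\mathrm{Tr}(\Sigma^{-1})}{m},$$
*where $\omega(t)\to0$ as $t\to0$, and neither $\omega$ nor $C$ depends on $d,m,n$ or $\theta$.*
2. *Suppose $\Omega$ is centrally symmetric. Then there are $\theta_d\in\Theta_d'$ with $\mathcal R_\infty(\theta_d)\to0$ and*
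$$\mathcal R_\infty^{a,V}(\theta_d)\to\|JG_{a,V}J-G_{a,V}\|_*^2\qquad\text{for all }(a,V)\in\mathcal T_\kappa.$$

Part 1 applies to any training method that reaches a small in-domain risk within the constraint set. Such weights exist, since $(I,\Sigma^{-1})$ has risk $O(d/n)$ by (1). In part 2, the model fits the training tasks but solves each downstream equation with its coefficients reflected. The limiting error is positive, for example, when $a$ is constant and $JV\ne V$.

The modulus $\omega$ comes from compactness and is not explicit. We do not claim that the Galerkin matrices have a trivial centralizer at each fixed $d$.

## 4 Examples

**Three equations in the plane.** Take $V=0$ and

$$a\in\left\{\begin{pmatrix}1&0\\0&1\end{pmatrix},\begin{pmatrix}2&0\\0&1\end{pmatrix},\begin{pmatrix}2&1\\1&2\end{pmatrix}\right\}.$$

By Theorem 2, these tasks are diverse on every triangle, and on a regular polygon exactly when the number of sides is odd. On the disk their centralizer is infinite dimensional. Two tasks are never diverse, since their centralizer is that of the single operator $\mathcal L_1^{-1}\mathcal L_2$.

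**Axis-aligned anisotropy is not enough.** The L-shaped domain $(0,2)^2\setminus[1,2)^2$ has no center. Yet $\sin(\pi x_1)\sin(\pi x_2)$ is an eigenfunction of every constant task with diagonal $a$, so the projection onto it lies in their centralizer. By Theorem 1, adding one constant task with $a_{12}\ne0$ to this family makes it diverse.

## 5 Conclusion

A boundary without a center of symmetry can replace spatial variation of the coefficients as the source of task diversity. Two questions remain open. We do not know whether convexity can be removed from Theorem 2. It would also be useful to bound $\omega$ in terms of a measure of the asymmetry of $\Omega$.

## A Notation

- Function spaces are complexified. The real statements follow by taking real parts of operators.
- $\langle\cdot,\cdot\rangle$ is the inner product of $L^2=L^2(\Omega)$, and $L_0^2$ is the subspace of mean-zero functions.
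- $H_0^1$ carries the Dirichlet inner product $\langle\nabla u,\nabla v\rangle$.
- An *involution* is a self-adjoint unitary operator.
- $\mathcal V_k=\mathcal P_k\ominus\mathcal P_{k-1}$ in $L^2$.

## B Proofs for Subsection 3.1

We begin with a reduction that serves both classification theorems.

**Lemma 1.** *The algebra $\mathcal C(p)$ depends only on the span of the support of $p$, and it is the closed span of its involutions. Let $p$ be of either type, and let $X\in\mathcal C(p)$ be an involution. For either choice of $\mu_0=\pm1$, there is an involution $W$ of $L^2$ with $W1=\mu_0$ and*

$$\partial_iXu=W\partial_iu\qquad(u\in H_0^1).\tag{2}$$

*Proof.* Fix $\mathcal L_1$ in the support. An element of $\mathcal C(p)$ commutes with $\mathcal L_1^{-1}\mathcal L$ for every $\mathcal L$ in the span. It therefore commutes with $\mathcal L_2^{-1}\mathcal L=(\mathcal L_1^{-1}\mathcal L_2)^{-1}\mathcal L_1^{-1}\mathcal L$ for every invertible $\mathcal L_2$ in the span. Conversely, commuting with these operators for one such $\mathcal L_2$ implies membership in $\mathcal C(p)$.

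When $\mathcal L_2$ is coercive, these operators are self-adjoint in its energy inner product. For both types we may take $\mathcal L_2=-\Delta$. Thus $\mathcal C(p)$ is a von Neumann algebra, and it is the closed span of its involutions by the spectral theorem.

On $H_0^1$ we have $\langle\partial_iu,\partial_jv\rangle=\langle\partial_ju,\partial_iv\rangle$. Since $X$ preserves $\langle a\nabla u,\nabla v\rangle$ for every constant symmetric $a$, it preserves each of these forms. Hence $\sum_i\partial_iu_i\mapsto\sum_i\partial_iXu_i$ is a well-defined isometry whose square is the identity. Its domain is dense in $L_0^2$ because $\Omega$ is connected. Extend it by continuity and by $W1=\mu_0$. □

*Proof of Theorem 1.* Clearly $J\in\mathcal C(p)$ when $\Omega$ is centrally symmetric. Let $X\in\mathcal C(p)$ be an involution.

**Step 1 - a second intertwining relation:** Since $X$ commutes with $(-\Delta)^{-1}$, it preserves $\langle u,v\rangle$ and extends to an involution of $L^2$. For $w\in H^1(\Omega)$ and $\phi\in C_c^\infty(\Omega)$,

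$$\langle Ww,\partial_i\phi\rangle=\langle w,\partial_iX\phi\rangle=-\langle X\partial_iw,\phi\rangle.$$

Therefore

$$\partial_iWw=X\partial_iw\qquad(w\in H^1(\Omega)).\tag{3}$$

In particular, $\partial_iWx_k=\delta_{ik}X1$. Choosing $k\ne i$ gives $\partial_iX1=\partial_k\partial_iWx_k=0$. So $X1$ is constant.

**Step 2 - an extra boundary condition:** Let $u=X\phi$ with $\phi\in C_c^\infty(\Omega)$. By (2) and (3), $\partial_i\partial_ju=X\partial_i\partial_j\phi\in H_0^1$.

Let $\Gamma$ be a component of $\partial\Omega$. Lemma 2, applied to each $\partial_ju$, shows that $\nabla u$ has a constant trace $c$ on $\Gamma$. Applied to $u-c\cdot x$, it then shows that $c\cdot x$ is constant on $\Gamma$, because $u$ vanishes there. A compact hypersurface without boundary cannot lie in a hyperplane when $d_0\ge2$. Hence $c=0$, and so $\nabla u\in H_0^1$.

For $w\in C^\infty(\overline\Omega)$ we may now integrate by parts twice:

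$$\langle Xw,\partial_i\partial_j\phi\rangle=\langle w,\partial_i\partial_ju\rangle=\langle\partial_i\partial_jw,X\phi\rangle.$$

Thus $\partial_i\partial_jXw=X\partial_i\partial_jw$, with no boundary condition on $w$.

**Step 3 - action on exponentials:** Let $E_\zeta(x)=e^{\zeta\cdot x}$ with $\zeta\in\mathbb R^{d_0}\setminus\{0\}$. Then $v=XE_\zeta$ satisfies $\partial_i\partial_jv=\zeta_i\zeta_jv$. For $\tau\perp\zeta$ we get $\nabla\partial_\tau v=0$, and so $|\zeta|^2\partial_\tau v=\Delta\partial_\tau v=0$. Solving the remaining ordinary differential equation, and using connectedness and (3), we find

$$XE_\zeta=\alpha(\zeta)E_\zeta+\beta(\zeta)E_{-\zeta},\qquad WE_\zeta=\alpha(\zeta)E_\zeta-\beta(\zeta)E_{-\zeta}+\text{const}.$$

The self-adjoint operator $X+W$ preserves the constants. So the mean-zero part of $E_\zeta$ is an eigenvector with eigenvalue $2\alpha(\zeta)$. These vectors are not orthogonal for nearby $\zeta$, so $\alpha$ is constant on the connected set $\mathbb R^{d_0}\setminus\{0\}$.

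Exponentials span a dense subspace, and hence $X+W=2\alpha$ on $L_0^2$. From $X^2=W^2=I$ we obtain $\alpha(\alpha-W)=0$ on $L_0^2$. If $\alpha\ne0$, then (2) gives $X=\alpha I$.

**Step 4 - finding the center:** Suppose $\alpha=0$. Then $XE_\zeta=\beta(\zeta)E_{-\zeta}$ for all $\zeta$, including $\zeta=0$. After changing the sign of $X$ if necessary, $\beta(0)=1$. Put $\Lambda(\zeta)=\int_\Omega E_\zeta$. Unitarity gives

$$\Lambda(\zeta+\eta)=\beta(\zeta)\overline{\beta(\eta)}\,\Lambda(-\zeta-\eta).$$

Taking $\eta=0$ shows that $\beta(\zeta)=\Lambda(\zeta)/\Lambda(-\zeta)$ is positive and continuous. The identity then says that $\beta$ is multiplicative, so $\beta(\zeta)=e^{2z\cdot\zeta}$ for some $z$.

The indicators of $\Omega$ and $2z-\Omega$ therefore have the same Laplace transform. The two sets agree up to a null set, and so they are equal, each being the interior of its closure. Finally $XE_\zeta=JE_\zeta$ for all $\zeta$, so $X=J$. □

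## C Proofs for Subsection 3.2

*Proof of Theorem 2.* Let $X\in\mathcal C(p)$ be an involution, and take $W$ from Lemma 1.

**Step 1 - $W$ preserves homogeneous differential relations:** Set $X_0=W$ and $X_1=X$. We construct maps $X_j:H_0^j\to H_0^j$ with $\partial_iX_j=X_{j-1}\partial_i$.

Suppose $X_j$ is given, with $j\ge1$, and let $u\in H_0^{j+1}$. The field $F_i=X_j\partial_iu\in H_0^j$ satisfies $\partial_kF_i=X_{j-1}\partial_k\partial_iu=\partial_iF_k$. Its extension by zero is therefore a gradient on $\mathbb R^{d_0}$. Since $\mathbb R^{d_0}\setminus\overline\Omega$ is connected, there is a unique potential that vanishes there. It belongs to $H_0^{j+1}$, and we call it $X_{j+1}u$.

Let $D_r$ be finitely many real constant-coefficient operators, all homogeneous of order $j$, and let $w_r\in L^2$. For $\phi\in C_c^\infty(\Omega)$ we have $\sum_r\langle Ww_r,D_r\phi\rangle=\sum_r\langle w_r,D_rX_j\phi\rangle$. Since $X_j\phi\in H_0^j$, it follows that

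$$\sum_rD_rw_r=0\ \text{ in }\Omega\quad\Longrightarrow\quad\sum_rD_rWw_r=0\ \text{ in }\Omega.\tag{4}$$

**Step 2 - reduction to a sequence of signs:** By (4), $W$ preserves each $\mathcal P_k$, and hence each $\mathcal V_k$. For each unit vector $\xi$, it also preserves the polynomials in $\xi\cdot x$. So $(\xi\cdot x)^k$ is an eigenvector of $W$ on $\mathcal P_k/\mathcal P_{k-1}$. Its eigenvalue is $\pm1$ and is continuous in $\xi$, so it does not depend on $\xi$. These powers span the quotient. Therefore

$$W=\mu_kI\ \text{ on }\mathcal V_k,\qquad\mu_k=\pm1.$$

We choose $\mu_0=\mu_2$.

**Step 3 - decomposition along chords:** Fix a unit vector $e$ and write $x=y+se$, where $y$ lies in the projection $U\subset e^\perp$ of $\Omega$. Let $\ell(y)$ be the length of the chord over $y$, and put $q=\ell^2$. The function $\ell$ is positive, bounded and concave on the open set $U$, so $q$ is locally Lipschitz. Define

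$$\mathcal H_j=L^2(U,q^{j+1/2}dy),\qquad j\ge0,$$

with inner product $\langle\cdot,\cdot\rangle_j$.

Let $L_j(y,\cdot)$ be the Legendre polynomial of degree $j$ on the chord, normalized by $\partial_s^jL_j=1$. Its squared norm on the chord is a constant multiple of $q^{j+1/2}$. Hence

$$\ker\partial_s^{j+1}\ominus\ker\partial_s^j=\{gL_j:g\in\mathcal H_j\}.$$

By (4), $W$ preserves this space. So $W(gL_j)=(S_jg)L_j$ for an involution $S_j$ of $\mathcal H_j$. Since $Ws^j-\mu_js^j\in\mathcal P_{j-1}$, we have $S_j1=\mu_j$.

A prime will denote $\partial_\tau$, for an arbitrary unit vector $\tau\perp e$. If $g\in\mathcal H_j$ and $g'\in\mathcal H_{j+1}$, then $\partial_\tau\partial_s^j(gL_j)=\partial_s^{j+1}(g'L_{j+1})$. So (4) yields

$$(S_jg)'=S_{j+1}g'.\tag{5}$$

In particular, $S_j$ maps $C_c^\infty(U)$ into $C^\infty(U)$.

**Step 4 - a smoothing operator:** Multiplication by $q$ is unitary from $\mathcal H_{j+2}$ to $\mathcal H_j$. Define

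$$N_jg=\frac{qS_{j+2}g-S_j(qg)}{j+\frac32},\qquad K_jg=S_j(q'g)-q'S_{j+1}g.$$

The map $N_j:\mathcal H_{j+2}\to\mathcal H_j$ is bounded. On $L^2$ functions supported in a fixed compact set, $K_j$ is continuous into $L^2_{\mathrm{loc}}(U)$. We claim that, for compactly supported Lipschitz $g$,

$$N_jg'=K_jg,\qquad(N_jg)'=K_{j+1}g=N_{j+1}g'.\tag{6}$$

For $\psi\in C_c^\infty(U)$, (5) gives $\langle S_{j+1}g,\psi'\rangle_{j+1}=\langle g,(S_j\psi)'\rangle_{j+1}$. Integrating both sides by parts and using (5) again, we get

$$qS_{j+2}g'+(j+\tfrac32)q'S_{j+1}g=S_j\big(qg'+(j+\tfrac32)q'g\big).$$

This is the first identity in (6). Differentiating the definition of $N_jg$ then gives the second:

$$(j+\tfrac32)(N_jg)'=-K_{j+1}g+(j+\tfrac52)N_{j+1}g'=(j+\tfrac32)K_{j+1}g.$$

By (6), $N_j$ maps $C_c^\infty(U)$ into $C^\infty(U)$. By (6) and density, it also maps compactly supported $L^2$ functions into $H^1_{\mathrm{loc}}(U)$.

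Call $(e,\tau)$ *admissible* if the cutoffs $g_k$ of Lemma 3 exist. In Steps 4–6 we take $e$ such that almost every $\tau$ is admissible, which holds for almost every $e$. For admissible $\tau$, (6) gives

$$N_jg_k\to N_j1\ \text{ in }\mathcal H_j,\qquad(N_jg_k)'\to0\ \text{ in }\mathcal H_{j+1}.\tag{7}$$

So $N_j1$ is a constant $c_j$. Pairing it with $1$ in $\mathcal H_j$, we find

$$(j+\tfrac32)\,c_j\int_Uq^{j+1/2}=(\mu_{j+2}-\mu_j)\int_Uq^{j+3/2}.\tag{8}$$

**Step 5 - if $\mu_{j+2}\ne\mu_j$ for some $j\ge1$, then $\Omega$ is an ellipsoid:** Here $c_j\ne0$ by (8). Consider the open set

$$O=\bigcup_{g\in C_c^\infty(U)}\{N_jg\ne0\}.$$

Let $\tau$ be admissible. By (7) and Fubini, a subsequence of $N_jg_k$ converges to $c_j$ in $H^1_{\mathrm{loc}}$, and hence pointwise, on almost every chord of $U$ parallel to $\tau$. So almost every such chord lies entirely in $O$. In particular, $O$ has full measure in $U$.

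We first show that $q\in H^2_{\mathrm{loc}}(O)$. For $g\in C_c^\infty(U)$ and any $\tau$, the definitions give

$$(j+\tfrac12)N_{j-1}(q'g)-(j+\tfrac32)q'N_jg=qK_{j+1}g-K_{j-1}(qg).$$

By (6), the right side equals $q(N_jg)'-N_{j-1}\big((qg)'\big)$. Every term other than $q'N_jg$ thus lies in $H^1_{\mathrm{loc}}(U)$, so this term does too. Dividing by the smooth function $N_jg$ where it is nonzero proves the claim.

Now let $i\ge1$ and $g\in C_c^\infty(O)$. By (6), $(K_{i-1}g)'=(N_{i-1}g')'=K_ig'$. Direct differentiation using (5) gives instead

$$(K_{i-1}g)'=S_i(q''g)-q''S_ig+K_ig'\quad\text{on }O.$$

Hence $S_i(q''g)=q''S_ig$ almost everywhere. Since $q''\in L^2_{\mathrm{loc}}(O)$ and $O$ has full measure, $C_c^\infty(O)$ is a core for the self-adjoint operator of multiplication by $q''$ on $\mathcal H_i$. So $S_i$ commutes with multiplication by $\chi=\mathbf 1_{\{q''<t\}}$ for every real $t$.

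Taking $i=j$ and $i=j+2$, we obtain

$$\chi N_jg=N_j(\chi g)\in H^1_{\mathrm{loc}}(U)\qquad(g\in C_c^\infty(U)).$$

Thus $\chi\in H^1_{\mathrm{loc}}(O)$, and an indicator in this space is locally constant. As $t$ is arbitrary, $q''$ is constant on each component of $O$.

For admissible $\tau$, it follows that $q$ is a polynomial of degree at most two on almost every chord of $U$ parallel to $\tau$. The length of the chord through an interior point of $\Omega$ is continuous in the point and the direction. Passing to the limit in third differences, the same holds for every $e$, every $\tau$ and every chord. By Lemma 4(1), $\Omega$ is an ellipsoid.

**Step 6 - the periodic case:** Suppose $\mu_{j+2}=\mu_j$ for all $j\ge0$. If $\mu_1=\mu_0$, then $W=\mu_0I$, and $X=\mu_0I$ by (2). Otherwise $\mu_j=(-1)^j\mu_0$. By (8) we have $N_j1=0$, that is, $S_jq=\mu_jq$.

Place the centroid of $\Omega$ at the origin. Let $b_j$ be the barycenter of $q^{j+1/2}dy$, so that $b_0=0$. Put $\lambda(y)=\tau\cdot(y-b_j)$. By (5), the function $S_j\lambda-\mu_{j+1}\lambda$ is constant. It is orthogonal to $1$ in $\mathcal H_j$, so it vanishes.

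Thus $\lambda$ and $q$ are eigenvectors of $S_j$ with opposite eigenvalues, and $\langle\lambda,q\rangle_j=0$ for every $\tau$. This says that $b_{j+1}=b_j$. So $b_j=0$ for all $j$, and Jensen's inequality gives

$$\ell(0)\ge\frac{\int_U\ell^{2j+2}}{\int_U\ell^{2j+1}}\longrightarrow\sup_U\ell\qquad(j\to\infty).$$

By Lemma 4(2), $\Omega=-\Omega$. Then $J=(-1)^k$ on $\mathcal V_k$, so $W=\mu_0J$, and (2) gives $X=-\mu_0J$. With Step 5 and Lemma 1, this proves parts 1 and 2.

**Step 7 - ellipsoids:** For constant $a\succ0$, the map $\mathcal L_{a,0}:b\mathcal P_k\to\mathcal P_k$ is injective, and so bijective. The self-adjoint operators $(-\Delta)^{-1}\mathcal L_{a,0}$ therefore preserve $b\mathcal P_k$, and hence $\mathcal E_k$.

Moreover, $u\perp b\mathcal P_k$ in $H_0^1$ if and only if $u\perp\mathcal P_k$ in $L^2$. So $H_0^1=\bigoplus_k\mathcal E_k$, and every operator described in part 3 lies in $\mathcal C(p)$. Conversely, let $u\in\mathcal E_k$. Then $u\perp\mathcal P_{k-1}$ in $L^2$, so $\partial_iu\in\mathcal V_{k+1}$. By Step 2 and (2), $Xu=\mu_{k+1}u$. Lemma 1 completes the proof. □

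## D Proofs for Subsection 3.3

We use three standard facts. Write $B=(-\Delta)^{-1/2}$.

- For each task, $G^d\to G$ in operator norm. On $\mathcal T_\kappa$, the variational principle gives $0\le G^d\le G\le\kappa^{-1}B^2$. Hence $G^d=BTB$ with $\|T\|_{\mathrm{op}}\le\kappa^{-1}$.
- The operator $B$ is compact. If $d_0\le3$, it lies in the Schatten class $\mathfrak S_4$, and then $G^d\to G$ in Hilbert–Schmidt norm by domination.
- If $Z_d$ is bounded and tends to zero strongly, then $Z_dK\to0$ in norm for compact $K$, and in $\mathfrak S_r$ for $K\in\mathfrak S_r$.

*Proof of Theorem 3.* **Step 1 - passage to the continuum:** Since $\mathrm{Tr}(R\Sigma R^T\Sigma^{-1})\le M^2\|\Sigma_f\|_{\mathrm{op}}\mathrm{Tr}(\Sigma^{-1})$, the second term of (1) is at most $C\,\mathrm{Tr}(\Sigma^{-1})/m$. Also $\mathcal R_\infty\le\mathcal R_n$. It therefore suffices to show that, whenever $d\to\infty$ and $\mathcal R_\infty(\theta_d)\to0$ within the constraint sets, some subsequence satisfies $\sup_{\mathcal T_\kappa}\mathcal R_\infty^{a,V}(\theta_d)\to0$.

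Pass to a subsequence along which $P_d\to P$ and $R_d\to R$ in the weak operator topology, and

$$\|P_dG^dR_d-G^d\|_*\to0\quad\text{for }p\text{-almost every task}.\tag{9}$$

Since $G$ is compact, $P_dG^dR_d\to PGR$ weakly. As $\Sigma_f^{1/2}$ has dense range, $PGR=G$ for almost every task. By continuity, this holds on the whole support of $p$.

**Step 2 - the limits are scalars:** We find a bounded operator $X$ on $L^2$ such that $XG=GR$ for a set of tasks with the same span as the support.

In case (a), fix an interior point $(a,V)$ of the support. The identity $PG_{a,V}R=G_{a,V}$ extends meromorphically in $V$. Its residues give $P\Pi R=\Pi$ for every eigenprojection $\Pi$ of $\mathcal L_{a,0}$. Taking adjoints, we get $\mathrm{ran}\,\Pi\subseteq R^*\mathrm{ran}\,\Pi$, with equality because the dimension is finite. So $R^*$ and $R$ commute with $G_{a,V}$, and we take $X=R$.

In case (b), let $X$ be a weak subsequential limit of $P_d^{-1}$. Multiplying the difference in (9) on the left by $P_d^{-1}$ and passing to the limit gives $GR=XG$.

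In both cases, $XG=GR$ shows that $X$ is bounded on $\mathrm{ran}\,G$ with its graph norm. By interpolation it is bounded on $H_0^1$. For two of these tasks and $u=G_2f$,

$$X\mathcal L_1^{-1}\mathcal L_2u=G_1Rf=\mathcal L_1^{-1}\mathcal L_2Xu.$$

Such $u$ are dense in $H_0^1$, so $X\in\mathcal C(p)$. Hence $X=cI$, by Theorem 1 in case (a) and by hypothesis in case (b). It follows that $R=cI$ and $cP=I$. After rescaling $P_d$ and $R_d$ reciprocally, we may assume $P=R=I$.

**Step 3 - uniform convergence:** Fix a task satisfying (9), and let $f\in\mathrm{ran}\,\Sigma_f^{1/2}$. Both $G^dR_df$ and $P_dG^dR_df$ converge in norm to $Gf$. The vectors $Gf$ are dense, so $P_d\to I$ strongly.

Put $Z_d=(R_d-I)\Sigma_f^{1/2}$. Since $(P_d-I)G^d\to0$ in norm, (9) gives $\|GZ_d\|_{\mathrm{op}}\to0$. Hence $Z_d^*\to0$ strongly.

For any task in $\mathcal T_\kappa$, write $G^d=BTB$. Then

$$(P_dG^dR_d-G^d)\Sigma_f^{1/2}=(P_d-I)BTBR_d\Sigma_f^{1/2}+BTBZ_d.$$

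If $d_0\le3$, the Hilbert–Schmidt norm of the right side is at most

$$C\big(\|(P_d-I)B\|_{\mathfrak S_4}+\|Z_d^*B\|_{\mathfrak S_4}\big).$$

If $\Sigma_f$ has finite trace, it is at most

$$C\big(\|(P_d-I)B\|_{\mathrm{op}}+\|B(R_d-I)\Sigma_f^{1/2}\|_{\mathrm{HS}}\big),$$

and $B(R_d-I)\to0$ strongly. In each case the bound is independent of the task and tends to zero. This proves part 1.

**Step 4 - centrally symmetric domains:** Let $J_d$ be the compression of $J$ to $\mathcal X_d$, so that $J_d\to J$ strongly. On $\mathcal X_d$, set $P_d=R_d=\mathrm{sign}(J_d)$, with $\mathrm{sign}(0)=1$. These matrices are symmetric and orthogonal, so $\theta_d\in\Theta_d'$.

Since $(1-|t|)^2\le1-t^2$ on $[-1,1]$, we have $\|(P_d-J_d)u\|^2\le\|u\|^2-\|J_du\|^2\to0$. So $P_d\to J$ strongly. The three facts above now give $P_dG^dR_d-G^d\to JGJ-G$ in $\|\cdot\|_*$. The limit vanishes for constant coefficients, and dominated convergence gives $\mathcal R_\infty(\theta_d)\to0$. □

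## E Auxiliary lemmas

**Lemma 2.** *If $w\in H^2(\Omega)$ and $\nabla w$ has zero trace on a component $\Gamma$ of $\partial\Omega$, then $w$ has constant trace on $\Gamma$.*

*Proof.* Take a cylinder in which $\Gamma$ is a Lipschitz graph with $\Omega$ on one side. The extension of $\nabla w$ by zero is an $H^1$ curl-free field in the cylinder, so it equals some $\nabla\psi$. The function $\psi$ is constant on the exterior side, and $\psi-w$ is constant on the interior side. The two traces of $\psi$ agree, so the trace of $w$ is locally constant. □

The last two lemmas concern convex $\Omega$ and use the notation of Appendix C.

**Lemma 3.** *For almost every orthonormal pair $(e,\tau)$, there are $g_k\in C_c^\infty(U)$ with $g_k\to1$ in $\mathcal H_j$ and $g_k'\to0$ in $\mathcal H_{j+1}$ for all $j\ge0$.*

*Proof.* Write $y=z+t\tau$ with $z\perp e,\tau$. Let $\delta(y)$ be the distance from $y$ to $\partial U$ along the line $y+\mathbb R\tau$. This function is concave, and so locally Lipschitz.

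Fix $z$ and rotate $(e,\tau)$ in its own plane through an angle $\varphi\in[0,\pi)$. Every chord with $\delta<\epsilon$ lies within distance $\epsilon$ of the boundary of the planar section $\Omega\cap(z+\mathrm{span}\{e,\tau\})$. This boundary layer has area at most $C\epsilon$.

Parametrize pairs of points in the plane by the line through them and their positions on it. Then $dx_1\,dx_2=|s_1-s_2|\,ds_1\,ds_2\,dt\,d\varphi$, and the integral of $|s_1-s_2|$ over a chord is $\ell^3/3$. Pairs in the layer have measure at most $C\epsilon^2$. Integrating over $z$, we obtain

$$\int_0^\pi\!\int_{\{\delta<\epsilon\}}\ell^3\,dy\,d\varphi\le C\epsilon^2.$$

Let $\eta(t)=\min(1,(t-1)_+)$ and $h_k=\frac1k\sum_{i=k+1}^{2k}\eta(2^i\delta)$. Then $0\le h_k\le1$ and $h_k\to1$ pointwise. The $\tau$-derivatives of the summands have essentially disjoint supports. So the mean of $\int_U\ell^3|h_k'|^2$ over all pairs $(e,\tau)$ is $O(1/k)$. Along the perfect squares, $h_k'\to0$ in $\mathcal H_1$ for almost every pair.

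Multiplying by cutoffs in $z$ makes the supports compact without increasing $|h_k'|$. Mollification then gives $g_k$. The statement for all $j$ follows because $q$ is bounded. □

**Lemma 4.**

1. *If, for every $e$, the function $q$ is a polynomial of degree at most two on every chord of $U$, then $\Omega$ is an ellipsoid.*
2. *If $0\in\Omega$ and $\ell(0)=\sup_U\ell$ for almost every $e$, then $\Omega=-\Omega$.*

*Proof.* (1) We first treat a planar section as in Agranovsky [2021, Section 7], placing its centroid at the origin. For all but countably many directions, the chord length tends to zero at both supporting lines. The corresponding marginal of the uniform measure is then a centered semicircle law. Its radius is the value $h(\tau)$ of the support function, and its variance is $h(\tau)^2/4$. So $h^2$ is a quadratic form, and the section is an ellipse.

Midpoints of parallel chords of an ellipse are collinear. Hence the midpoint of the chord over $y$ is affine along every line in $U$, and so it is an affine function of $y$. For every $e$, then, $\Omega$ is invariant under an affine reflection in the direction $e$. This property is affinely invariant, so we may assume that $\Omega$ has centroid zero and identity covariance. Its affine symmetries are now orthogonal, and they include all hyperplane reflections. Thus $\Omega$ is a ball.

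(2) This is the theorem of Hammer [1954]. Let $\rho$ be the radial function of $\Omega$. By hypothesis, the radial function of $\Omega-\Omega$ is $\rho(e)+\rho(-e)$ almost everywhere. The Brunn–Minkowski inequality and the convexity of $t^{d_0}$ give

$$2^{d_0}|\Omega|\le|\Omega-\Omega|=\frac1{d_0}\int_{S^{d_0-1}}\big(\rho(e)+\rho(-e)\big)^{d_0}\,de\le2^{d_0}|\Omega|.$$

Since $t^{d_0}$ is strictly convex, equality forces $\rho(e)=\rho(-e)$. □
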